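# Divergence of parallel alternating two-stage methods with outer H-splittings, and a sharp condition for convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang, Zhang and Tan state that the parallel alternating two-stage method converges for an H-matrix if the outer splittings are H-splittings and the inner splittings are H-compatible. We show that this fails for every real H-matrix of order at least two and every system of weights with two or more nonzero members. For an irreducible M-matrix and $\alpha$ processors, the worst growth factor of the error is exactly a maximum cycle mean $\gamma_\alpha$ formed from the inverse matrix. For irreducible H-matrices we then define the defect of a splitting from H-compatibility, and prove convergence when the outer defects have sum less than $2/(1+\gamma_\alpha)$. For every $\alpha\ge2$ and every value of $\gamma_\alpha$, examples show that this constant cannot be increased.

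**Keywords**—parallel, alternating two-stage, H-splitting, divergence, Perron root.

**Mathematics Subject Classification (2000)** 65F10, 15A48

## I. INTRODUCTION

Consider the real nonsingular system $Ax=b$ of order $n\ge2$. For $l=1,\dots,\alpha$, take

(i) an outer splitting $A=M_l-N_l$,

(ii) inner splittings $M_l=P_l-Q_l=R_l-S_l$,

(iii) a diagonal weight $E_l\ge0$, where $\sum_lE_l=I$.

The parallel alternating two-stage method of [1] is as follows.

**Algorithm 1 (PATS).** For $k=1,2,\dots$ and each $l$, put $y_{l,0}=x_{k-1}$. For $j=1,\dots,s(l,k)$, where $s(l,k)\geq1$, solve
$$P_ly_{l,j-1/2}=Q_ly_{l,j-1}+N_lx_{k-1}+b,\qquad R_ly_{l,j}=S_ly_{l,j-1/2}+N_lx_{k-1}+b .$$
Then put $x_k=\sum_lE_ly_{l,s(l,k)}$.

The method combines the multisplittings of O'Leary and White [2] with the alternating two-stage iteration of Migallón, Migallón and Penadés [3]. Frommer and Szyld [4] proved convergence of two-stage methods for one outer H-splitting and an H-compatible inner splitting. For several outer splittings, H-compatibility is the usual hypothesis; see Bru, Migallón, Penadés and Szyld [5].

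Theorem 2 of [1] asserts that several outer H-splittings are enough. Its proof majorizes the $l$th iteration by an iteration for $\langle M_l\rangle-|N_l|$, and then applies a theorem for a single monotone matrix. However, these matrices depend on $l$.

It is known that convergent splittings can form a divergent multisplitting [2]. We determine for which matrices and weights this happens under the hypotheses of [1], how fast the divergence can be for M-matrices, and how far H-compatibility can really be relaxed. To our knowledge these questions have not been answered before, even for one-stage multisplittings.

Section II contains the preliminaries. In Section III we construct divergent methods for every real H-matrix, and find the exact worst case for irreducible M-matrices. In Section IV we give a convergence condition for irreducible H-matrices and show that its constant is best possible. It rests on a sharp inequality between a Perron root and a trace. Section V treats outer relaxation. The theorem of [1] on monotone matrices is not affected by our examples.

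## II. NOTATION AND PRELIMINARIES

All matrices are real, and inequalities are entrywise. We write $e_i$ for the unit vectors, $e=(1,\dots,1)^T$, and $\|x\|_v=\max_i|x_i|/v_i$ for $v>0$.

A Z-matrix has nonpositive off-diagonal entries. An M-matrix is a nonsingular Z-matrix with nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. The matrix $A$ is an H-matrix if $\langle A\rangle$ is an M-matrix. A splitting $A=M-N$ is an *H-splitting* if $\langle M\rangle-|N|$ is an M-matrix. It is *H-compatible* if $\langle M\rangle-|N|=\langle A\rangle$.

We use the Perron–Frobenius theory and the following standard facts.

**Lemma 1** ([6]).

1. A Z-matrix $K$ is an M-matrix if and only if $Kv>0$ for some $v>0$. In that case its principal submatrices and all Z-matrices $K'\ge K$ are M-matrices, its diagonal is positive, and $K^{-1}\ge\operatorname{diag}(K)^{-1}$. Moreover, $K^{-1}>0$ if and only if $K$ is irreducible.
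2. If $K$ is an M-matrix and $\Delta\ge0$, then $K-\Delta$ is an M-matrix if and only if $\rho(K^{-1}\Delta)<1$.
3. If $P$ is an H-matrix, then $|P^{-1}|\le\langle P\rangle^{-1}$.

From now on $A$ is an H-matrix, $K=\langle A\rangle$ and $G=(g_{ij})=K^{-1}$. The Jacobi radius is $\nu=\rho(I-\operatorname{diag}(K)^{-1}K)<1$. For an outer splitting put
$$\Delta_l=K-\langle M_l\rangle+|N_l|,\qquad \theta_l=\rho(G\Delta_l).$$
The triangle inequality gives $\Delta_l\ge0$. We call $\theta_l$ the *defect* of the splitting. An H-compatible splitting has $\theta_l=0$, and the H-splittings are exactly those with $\theta_l<1$.

A PATS method is *admissible* if it satisfies the hypotheses of Theorem 2 of [1]: the outer splittings are H-splittings and the inner splittings are H-compatible.

Let $T_l(s)$ be the map $x_{k-1}\mapsto y_{l,s}$ when $b=0$. Step $k$ multiplies the error by $H(k)=\sum_lE_lT_l(s(l,k))$. The *growth factor* of the method is
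$$\limsup_{k\to\infty}\|H(k)\cdots H(1)\|^{1/k}.$$
If it exceeds one, the iterates are unbounded for some $x_0$. Let $\Gamma_\alpha(A)$ be the supremum of the growth factors of all admissible methods with $\alpha$ processors.

The inner splittings $P_l=R_l=M_l$, $Q_l=S_l=0$ are H-compatible. We call this choice *exact*. It gives $H(k)=H=\sum_lE_lM_l^{-1}N_l$ for all inner iteration numbers.

**Lemma 2.** For an admissible method, let $v>0$ satisfy $(K-\Delta_l)v>0$. Then there is $q<1$ such that $\|T_l(s)\|_v\le q$ for all $s\ge1$.

*Proof.* This is the usual weighted norm argument [4], [5]. The Z-matrix $\langle P_l\rangle=\langle M_l\rangle+|Q_l|$ is at least $K-\Delta_l$, so it is an M-matrix. If $|x|,|y|\le v$, then
$$|P_l^{-1}(Q_ly+N_lx)|\le\langle P_l\rangle^{-1}(|Q_l|+|N_l|)v=v-\langle P_l\rangle^{-1}(K-\Delta_l)v<v .$$
The same holds for $R_l,S_l$. The two upper bounds do not depend on $x$ or $y$, so induction over the half steps finishes the proof. ∎

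**Corollary 1.** An admissible method converges if $\rho(G\sum_l\Delta_l)<1$. In particular, it converges if all outer splittings but one are H-compatible.

*Proof.* Take $v>0$ with $(K-\sum_l\Delta_l)v>0$. This vector serves for every $l$ in Lemma 2, so $\sup_k\|H(k)\|_v<1$. ∎

For irreducible $A$ define $c_{ij}=g_{ii}/g_{ji}$ and
$$\gamma_\alpha=\gamma_\alpha(A)=\max_{1\le m\le\alpha}\ \max_{i_1,\dots,i_m}\big(c_{i_1i_2}c_{i_2i_3}\cdots c_{i_mi_1}\big)^{1/m}. \tag{1}$$
A closed walk splits into simple cycles, so the maximum is attained with distinct indices. Thus $1=\gamma_1\le\gamma_2\le\dots\le\gamma_n$, and $\gamma_\alpha=\gamma_n$ for $\alpha\ge n$. If $K$ is symmetric, the factors $c_{ij}$ in (1) can be replaced by $\sqrt{g_{ii}g_{jj}}/g_{ij}$. Hence
$$\gamma_\alpha=\max_{i,j}\sqrt{g_{ii}g_{jj}}/g_{ij}\qquad(K\text{ symmetric},\ \alpha\ge2). \tag{2}$$
Multiplying $A$ and all splittings on the left by a nonsingular diagonal matrix changes none of $H(k)$, $\theta_l$, $\nu$, $c_{ij}$.

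The next lemma collects classical facts: the minimum principle, the Harnack inequality and the path product inequality [7].

**Lemma 3.** Let $K$ be an irreducible M-matrix.

1. If $x_i\ge0$ for $i\in J$ and $(Kx)_i\ge0$ for $i\notin J$, then $x\ge0$.
2. If $v>0$ and $Kv\ge0$, then $v_i/v_j\le c_{ij}$.
3. $g_{jk}g_{ki}\le g_{kk}g_{ji}$ for all $i,j,k$.

*Proof.* Let $J'$ be the complement of $J$. Then $K_{J'J'}x_{J'}\ge-K_{J'J}x_J\ge0$, which gives part 1. For part 2, apply part 1 to $v-(v_i/g_{ii})Ge_i$ with $J=\{i\}$. For part 3, apply part 2 to $v=Ge_i$ and the indices $k,j$. ∎

We also need a standard scaling from max-algebra [8].

**Lemma 4.** Let $(\beta_{ij})$ be a positive square matrix whose geometric mean along every simple cycle, including loops, is at most $\gamma$. Then there is $d>0$ with $\beta_{ij}d_j\le\gamma d_i$ for all $i,j$.

*Proof.* Let $d_i$ be the largest product of the numbers $\beta_{jk}/\gamma$ along a walk starting at $i$, the empty walk included. The maximum exists because deleting a cycle does not decrease the product. Prefixing the edge $(i,j)$ to a walk from $j$ gives the inequality. ∎

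**Lemma 5.** Let $K$ be an irreducible M-matrix, and let $v^1,\dots,v^\alpha>0$ satisfy $Kv^l\ge0$. After multiplying these vectors by suitable positive numbers, $v^{l'}\le\gamma_\alpha v^l$ for all $l,l'$.

*Proof.* Put $\beta_{ll'}=\max_iv^{l'}_i/v^l_i$. For a simple cycle $l_1,\dots,l_m$, let $i_t$ attain $\beta_{l_tl_{t+1}}$, with subscripts modulo $m$. Since $m\le\alpha$, Lemma 3(2) gives
$$\prod_t\beta_{l_tl_{t+1}}=\prod_t\frac{v^{l_{t+1}}_{i_t}}{v^{l_{t+1}}_{i_{t+1}}}\le\prod_tc_{i_ti_{t+1}}\le\gamma_\alpha^m .$$
Replace $v^l$ by $d_lv^l$, with $d$ from Lemma 4. ∎

## III. DIVERGENCE THEOREMS

We begin with a small instance. Take
$$A=\begin{pmatrix}1&-1/4\\-1/4&1\end{pmatrix},\qquad M_1=M_2^T=\begin{pmatrix}1&-5/4\\-1/4&1\end{pmatrix},\qquad E_l=e_le_l^T .$$
The Z-matrices $\langle M_l\rangle-|N_l|$ have unit diagonal and determinant $7/16$, so both splittings are H-splittings. With exact inner splittings, $H=-\frac{16}{11}(e_1e_2^T+e_2e_1^T)$, and the method diverges.

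The first theorem shows that no restriction on the matrix or the weights removes this behaviour, unless only one processor contributes.

**Theorem 1.** Let $A$ be any real H-matrix of order $n\ge2$, and let $E_1,\dots,E_\alpha$ be any weights of which at least two are nonzero. There is an admissible method with these weights, with only two distinct outer splittings, whose growth factor exceeds one for every sequence of inner iteration numbers.

*Proof.* By changing the signs of rows, assume that $A$ has positive diagonal. Write $A=Z+C$, where $C\ge0$ consists of the positive off-diagonal entries. Then $Z$ is a Z-matrix and $K=Z-C$. For $F\ge0$ consider the splitting
$$M=Z-F,\qquad N=-(C+F). \tag{3}$$
If $M$ is an M-matrix, then
$$\langle M\rangle-|N|=M-(C+F)=K-2F,\qquad X(F):=-M^{-1}N=M^{-1}A-I\ge0 .$$
By Lemma 1(2), (3) is then an H-splitting if and only if $\rho(X(F))<1$.

*Step 1: an open set of iteration matrices.* Put $v=Ge>0$, $F_0=ee^T/(2e^Tv)$ and $M_0=Z-F_0$. Since $(K-2F_0)v=0$, we have $M_0v=(C+F_0)v>0$. Thus $M_0$ is an M-matrix, and $X_0=X(F_0)$ satisfies $X_0>0$ and $X_0v=v$. Hence $\rho(X_0)=1$.

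The matrix $I+X_0=M_0^{-1}A$ is nonsingular. For $X$ near $X_0$, define $M=A(I+X)^{-1}$ and $F=Z-M$. By continuity $F>0$ and $Mv>0$. So $M$ is an M-matrix and $X(F)=X$. We have proved:

(∗) Every $X$ sufficiently near $X_0$ with $\rho(X)<1$ equals $-M^{-1}N$ for an H-splitting $A=M-N$.

*Step 2: mixing two similar matrices.* We may assume that $E=E_1=\operatorname{diag}(\varepsilon_i)$ is neither $0$ nor $I$. Choose $j$ with $\varepsilon_j<1$. Let $V_z=\operatorname{diag}(d_i)$, where $d_j=z>0$ and $d_i=1$ for $i\ne j$. Put
$$Y(z)=EV_z^{-1}X_0V_z+(I-E)X_0,\qquad Y(z)_{ik}=(X_0)_{ik}\,(1-\varepsilon_i+\varepsilon_id_k/d_i).$$
We claim that $\rho(Y(z))>1$ for some $z$ arbitrarily near $1$.

If $\varepsilon_j=0$ and $z>1$, then $Y(z)\ge X_0$ and $Y(z)\ne X_0$. The claim follows because $X_0>0$.

If $0<\varepsilon_j<1$, take $z\ne1$ and let $\bar Y$ be the entrywise geometric mean of $Y(z)$ and $Y(1/z)$. The identity
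$$(1-\varepsilon+\varepsilon w)(1-\varepsilon+\varepsilon/w)=1+\varepsilon(1-\varepsilon)(w+1/w-2)$$
shows that $\bar Y\ge X_0$, with strict inequality at the off-diagonal entries of row $j$. Hence $\rho(\bar Y)>1$. Let $\bar u$ be the entrywise geometric mean of Perron vectors of $Y(z)$ and $Y(1/z)$. As in Kingman's convexity theorem [9], the Cauchy–Schwarz inequality gives
$$\bar Y\bar u\le\sqrt{\rho(Y(z))\rho(Y(1/z))}\;\bar u .$$
So one of these two spectral radii exceeds one, and the claim holds.

*Step 3: the method.* Fix such a $z$ near $1$, and take $t<1$ near $1$ with $t\rho(Y(z))>1$. The matrices $tV_z^{-1}X_0V_z$ and $tX_0$ have spectral radius $t$, so (∗) applies to both. Give the first splitting to processor 1 and the second to all other processors. With exact inner splittings, $H(k)=-tY(z)$ for all $k$. ∎

**Remark 1.** Exact inner splittings are not essential. For any H-compatible inner splittings,
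$$T_l(s)-M_l^{-1}N_l=(R_l^{-1}S_lP_l^{-1}Q_l)^s(I-M_l^{-1}N_l).$$
This tends to zero, by Lemma 2 applied to the splitting $M_l=M_l-0$. The outer splittings of Theorem 1 therefore give divergence for every sufficiently large constant $s$. The condition on the weights is necessary, by Lemma 2. By Corollary 1, so is the use of two outer splittings that are not H-compatible.

We now measure the divergence, with the weights also free.

**Theorem 2.** Let $A$ be a real H-matrix and $\alpha\ge2$. If $A$ is reducible, then $\Gamma_\alpha(A)=\infty$. If $A$ is irreducible, then
$$\Gamma_\alpha(A)\ge\frac{(n-1)(1-\nu)}{2\nu}.$$

*Proof.* Scale $A$ to have unit diagonal. Fix $i\ne j$ and $f_1,f_2>0$ with $2f_1g_{ji}<1$ and $2f_2g_{ij}<1$. Use (3) with $F_1=f_1e_ie_j^T$ and $F_2=f_2e_je_i^T$.

By Lemma 1(2), $K-2F_l$ is an M-matrix. Therefore $M_l\ge K-2F_l$ is an M-matrix with unit diagonal. So we have two H-splittings, and $X(F_l)\ge F_l$. Take $E_1=e_ie_i^T$, $E_2=I-E_1$, zero weights for any further processors, and exact inner splittings. Then $-H\ge F_1+F_2$, and $\rho(H)\ge\sqrt{f_1f_2}$.

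If $A$ is reducible, we can choose $g_{ji}=0$, and then $f_1$ is arbitrary.

Otherwise let $u>0$ be a Perron vector of $I-K$. The matrix $(g_{ij}u_j/u_i)$ has row sums $1/(1-\nu)$ and diagonal entries at least one. The average of its off-diagonal entries is therefore at most $\nu/((n-1)(1-\nu))$. By the arithmetic–geometric mean inequality, $\sqrt{g_{ij}g_{ji}}$ is at most this number for some $i\ne j$. Let $f_1$ and $f_2$ tend to their upper limits. ∎

For M-matrices the worst case can be found exactly.

**Theorem 3.** Let $A$ be an irreducible H-matrix and $\alpha\geq1$.

1. $\Gamma_\alpha(A)\le\gamma_\alpha(A)$, with equality if $A$ is an M-matrix.
2. Let $0<r<1$. For admissible methods with exact inner splittings and $\rho(\langle M_l\rangle^{-1}|N_l|)\le r$ for all $l$, the growth factor is at most $r\gamma_\alpha(A)$. If $A$ is an M-matrix, this value is attained.

*Proof.* Choose $v^l>0$ with $(K-\Delta_l)v^l>0$. Then $Kv^l>0$. By Lemma 2 there is $q<1$ with $\|T_l(s)\|_{v^l}\le q$ for all $l,s$. Scale the vectors as in Lemma 5, and let $u$ be their entrywise minimum. If $|x|\le u$, then $|T_l(s)x|\le qv^l\le q\gamma_\alpha u$. Hence
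$$\|H(k)\|_u\le q\gamma_\alpha\qquad\text{for all }k. \tag{4}$$
This gives the upper bound in part 1.

In part 2, let $r<q<1$. Then $\langle M_l\rangle-|N_l|/q$ is an M-matrix. Choose $v^l>0$ with $(\langle M_l\rangle-|N_l|/q)v^l>0$. This gives $Kv^l>0$ and $\|M_l^{-1}N_l\|_{v^l}\le q$. So (4) holds with this $q$, and we let $q\downarrow r$.

For the lower bounds, let $A=K$. Given $i,j$ and $0<\theta<1$, change a single entry of $A$:
$$M=A-F,\qquad N=-F,\qquad F=\frac{\theta}{2g_{ji}}\,e_ie_j^T. \tag{5}$$
Since $\rho(2GF)=\theta$, both $A-2F$ and $M$ are M-matrices. Thus (5) is an H-splitting with $\Delta=2F$ and defect $\theta$. From $(GF)^2=\frac\theta2GF$ we obtain
$$M^{-1}N=-(I-GF)^{-1}GF=-\frac{r}{g_{ji}}\,Ge_ie_j^T,\qquad r=\frac{\theta}{2-\theta}. \tag{6}$$
Consequently $\rho(\langle M\rangle^{-1}|N|)=r$, and row $i$ of $M^{-1}N$ is $-rc_{ij}e_j^T$.

Let the distinct indices $i_1,\dots,i_m$ attain (1), and put $i_{m+1}=i_1$. For $l\le m$, give processor $l$ the splitting (5) with $(i,j)=(i_l,i_{l+1})$. Put $E_l=e_{i_l}e_{i_l}^T$ for $2\le l\le m$, and $E_1=I-\sum_{l=2}^mE_l$. Any further processors receive weight zero and the splitting of processor 1.

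With exact inner splittings, row $i_l$ of $H$ is $-rc_{i_li_{l+1}}e_{i_{l+1}}^T$. So, up to a permutation, $H$ is block triangular, with a cyclic diagonal block of spectral radius $r\gamma_\alpha$. As $\theta$ runs through $(0,1)$, so does $r$. This proves both equality statements. ∎

Theorems 1 and 3 show that $\gamma_2>1$. For an irreducible M-matrix and exact inner splittings, a uniform bound $r$ on the numbers $\rho(\langle M_l\rangle^{-1}|N_l|)$ guarantees convergence if and only if $r<1/\gamma_\alpha$.

**Example 1.** For $A=\operatorname{tridiag}(-1,2,-1)$ we have $g_{ij}=i(n+1-j)/(n+1)$ when $i\le j$. By (2), $\Gamma_\alpha(A)=n$ for every $\alpha\ge2$.

**Remark 2.** Lemma 3(2) gives $\gamma_2^2=\max g_{ik}g_{jl}/(g_{jk}g_{il})$, the maximum being over all four indices. So $2\log\gamma_2$ is the projective diameter of $G$, and $\tau=(\gamma_2-1)/(\gamma_2+1)$ is its Birkhoff contraction coefficient [10]. For an irreducible M-matrix, $\Gamma_2(A)=(1+\tau)/(1-\tau)$.

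Next we find the smallest value of $\gamma_n$ for a given order and Jacobi radius.

**Theorem 4.** Every irreducible H-matrix satisfies
$$\gamma_n(A)\ge1+\frac{(n-1)(1-\nu)}{\nu},$$
with equality for $A=I-\frac{\nu}{n-1}(ee^T-I)$. Hence, for $\alpha\ge n$, the right side is the minimum of $\Gamma_\alpha(A)$ over irreducible M-matrices of order $n$ and Jacobi radius $\nu$. For symmetric irreducible M-matrices the same holds for all $\alpha\ge2$.

*Proof.* Scale so that $K=I-B$, where $B\ge0$ has zero diagonal, and put $\eta=1/\gamma_n$. Take $d$ from Lemma 4 for the matrix $(c_{ij})$. Replace $K$ by $V^{-1}KV$, with $V=\operatorname{diag}(d)$. This preserves $\nu$ and $\gamma_n$, and gives $g_{ji}\ge\eta g_{ii}$ for all $i,j$.

Let $p>0$ satisfy $p^TB=\nu p^T$ and $p^Te=1$. From $p^TG=p^T/(1-\nu)$ and $(KG)_{ii}=1$ we get
$$\frac{p_i}{1-\nu}\ge g_{ii}\big(p_i+\eta(1-p_i)\big),\qquad 1\le g_{ii}\big(1-\eta(Be)_i\big).$$
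Eliminating $g_{ii}$ yields
$$(1-\nu)\big(p_i+\eta(1-p_i)\big)\le p_i\big(1-\eta(Be)_i\big).$$
Summation over $i$ gives $(1-\nu)(1+(n-1)\eta)\le1-\eta\nu$, which is the asserted bound.

For the stated matrix, the off-diagonal entries of $G$ are all equal. The equation $(KG)_{ji}=0$ then gives $c_{ij}=(n-1)/\nu-(n-2)$ for $i\ne j$, so equality holds. The remaining assertions follow from Theorem 3 and (2). ∎

## IV. CONVERGENCE THEOREMS

By Corollary 1, it is enough to bound $\rho(G\sum_l\Delta_l)$ in terms of the separate defects. The spectral radius is not subadditive, but the M-matrix structure supplies a substitute.

**Lemma 6.** Let $K$ be an irreducible M-matrix, and let $\Delta\ge0$ have at most $\alpha$ nonzero columns. Then
$$\rho(G\Delta)\le\frac{1+\gamma_\alpha}{2}\operatorname{tr}(G\Delta).$$

*Proof.* Fix a nonempty index set $J$ with $|J|\le\alpha$. Consider the nonnegative matrices whose columns outside $J$ vanish and which satisfy $\operatorname{tr}(G\Delta)=1$. They form a simplex with vertices $e_ie_j^T/g_{ji}$, where $j\in J$ and $1\le i\le n$. Let $\Delta$ maximize $\lambda=\rho(G\Delta)$ on this simplex. The vertices show that $\lambda\ge1$. By homogeneity, it suffices to prove $\gamma_\alpha\ge2\lambda-1$.

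*Step 1: the optimality condition.* Let $J_0\subseteq J$ index the nonzero columns of $\Delta$. These columns of $G\Delta$ are positive and the others are zero. So $\lambda$ is an algebraically simple eigenvalue, with a right eigenvector $u>0$ and a left eigenvector $y\ge0$. Normalize $y^Tu=1$ and put $p=G^Ty>0$. Then
$$G\Delta u=\lambda u,\qquad p^T\Delta G=\lambda p^T,\qquad p^T\Delta u=\lambda. \tag{7}$$
If we move from $\Delta$ toward a vertex $\Delta'$, the derivative of this eigenvalue is $p^T\Delta'u-\lambda$. By maximality it is nonpositive. Thus the numbers
$$z_{ji}=\frac{\lambda g_{ji}}{u_jp_i}$$
satisfy $z_{ji}\ge1$ for all $j\in J$ and all $i$.

Put $w_{ij}=p_i\Delta_{ij}u_j/\lambda$. Then $\sum w_{ij}=1$ and $\sum w_{ij}z_{ji}=\operatorname{tr}(G\Delta)=1$. It follows that
$$z_{ji}=1\quad\text{whenever }\Delta_{ij}>0. \tag{8}$$

*Step 2: the diagonal entries of $z$.* Let $k\in J$ and $\Delta_{ij}>0$. Lemma 3(3) and (8) give $z_{jk}z_{ki}\le z_{kk}$. Both factors on the left are at least one, so
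$$z_{jk}+z_{ki}\le1+z_{kk}.$$
We average this inequality with the weights $w_{ij}$. By (7),
$$\sum_{i,j}w_{ij}z_{jk}=\frac{(p^T\Delta G)_k}{p_k}=\lambda,\qquad\sum_{i,j}w_{ij}z_{ki}=\frac{(G\Delta u)_k}{u_k}=\lambda .$$
Therefore
$$z_{kk}\ge2\lambda-1\qquad(k\in J). \tag{9}$$

*Step 3: a cycle in $J_0$.* Fix $j\in J_0$ and put $\mu=\min_{k\in J_0}z_{jk}\geq1$. The vector $x=G^Te_j-(\mu u_j/\lambda)p$ is nonnegative on $J_0$. Also
$$K^Tx=e_j-(\mu u_j/\lambda^2)\Delta^Tp$$
vanishes outside $J_0$. Lemma 3(1), applied to $K^T$, gives $x\ge0$. That is, $z_{ji}\ge\mu$ for all $i$. Column $j$ of $\Delta$ is nonzero, so (8) forces $\mu=1$.

Thus every $j\in J_0$ has a successor $k\in J_0$ with $z_{jk}=1$. Following successors produces a cycle of length $m\le\alpha$. On each of its edges $j\to k$, (9) gives
$$c_{kj}=\frac{z_{kk}}{z_{jk}}\,\frac{u_k}{u_j}\ge(2\lambda-1)\frac{u_k}{u_j}.$$
The ratios $u_k/u_j$ cancel around the cycle. Using the reversed cycle in (1), we obtain $\gamma_\alpha\ge2\lambda-1$. ∎

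**Theorem 5.** Let $A$ be an irreducible H-matrix. For all nonnegative matrices $\Delta_1,\dots,\Delta_\alpha$,
$$\rho\Big(G\sum_l\Delta_l\Big)\le\frac{1+\gamma_\alpha}{2}\sum_l\rho(G\Delta_l). \tag{10}$$
Consequently, if the inner splittings are H-compatible and the outer defects satisfy
$$\theta_1+\dots+\theta_\alpha<\frac{2}{1+\gamma_\alpha(A)}, \tag{11}$$
then PATS converges for all weights, all inner iteration numbers and all initial vectors.

*Proof.* Put $\Delta=\sum_l\Delta_l$. We may assume $\lambda=\rho(G\Delta)>0$. Let $x>0$ satisfy $G\Delta x=\lambda x$.

Take $t_l>\rho(G\Delta_l)$. Since $K-\Delta_l/t_l$ is an M-matrix, there is $v^l>0$ with $0\le\Delta_lv^l\le t_lKv^l$. Let $j_l$ maximize $x_j/v^l_j$, and define
$$\Delta'=\sum_l\frac{t_l}{v^l_{j_l}}\,(Kv^l)\,e_{j_l}^T\ge0 .$$
From $x\le(x_{j_l}/v^l_{j_l})v^l$ we get $\Delta x\le\Delta'x$. Hence $\lambda\le\rho(G\Delta')$. The matrix $\Delta'$ has at most $\alpha$ nonzero columns, and $\operatorname{tr}(G\Delta')=\sum_lt_l$. Apply Lemma 6 and let $t_l\downarrow\rho(G\Delta_l)$. This proves (10).

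Under (11), each $\theta_l<1$, so the method is admissible. Corollary 1 now gives convergence. ∎

For two processors, or for symmetric $\langle A\rangle$ and any $\alpha\geq2$, condition (11) reads
$$\theta_1+\dots+\theta_\alpha+\tau<1,$$
with $\tau$ as in Remark 2.

For each irreducible M-matrix and $\alpha\geq2$, the splittings (5) give divergence as soon as their common defect $\theta$ exceeds $2/(1+\gamma_\alpha)$. Indeed, (6) then gives $r\gamma_\alpha>1$. So (11) is within a factor $\alpha$ of optimal for every such matrix. The next theorem shows that, as a condition in terms of $\alpha$ and $\gamma_\alpha$, it loses nothing. In this example the divergence is caused by the inner iteration.

**Theorem 6.** Let $\alpha\ge2$, $\gamma>1$, $\varepsilon>0$ and $m=\lfloor\alpha/2\rfloor$. There are a symmetric irreducible M-matrix $A$ with $\gamma_\alpha(A)=\gamma$ and an admissible method with $s(l,k)=1$ such that
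$$\sum_l\theta_l<\frac2{1+\gamma}+\varepsilon\qquad\text{and}\qquad\rho(H)>1 .$$
The same outer splittings and weights, with exact inner splittings, give a growth factor less than $1/(2m)$.

*Proof.* We may decrease $\varepsilon$, so assume it is small.

*Step 1: the matrix.* The graph of $A$ is a tree with two adjacent centres $1,2$. Centre $k$ carries a set $L_k$ of $m$ leaves. For $1/\gamma<a<1$, put $\beta=(1-a^2)/(a\gamma-1)$ and define the symmetric matrix $A$ by
$$x^TAx=x_1^2+x_2^2-2ax_1x_2+\beta\sum_{k=1}^2\sum_{i\in L_k}(x_i-x_k)^2 .$$
It is a positive definite irreducible Z-matrix, hence an M-matrix.

Put $\kappa=1/(1-a^2)$, and call the sets $\{k\}\cup L_k$ the two sides. Direct substitution shows that

- $g_{ij}=a\kappa$ if $i,j$ lie on different sides;
- $g_{ii}=\kappa+1/\beta$ if $i$ is a leaf;
- $g_{ij}=\kappa$ in all other cases.

By (2), $\gamma_\alpha(A)=(\kappa+1/\beta)/(a\kappa)=\gamma$.

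*Step 2: the method.* We use one processor for each leaf. If $\alpha$ is odd, the remaining processor has weight zero, $M=A$, $N=0$ and exact inner splittings. The processor of leaf $i$ has weight one at $i$, and both centres are assigned to one of these processors.

Let $i'$ be the centre on the side opposite to leaf $i$. Put
$$F_i=fe_ie_{i'}^T,\qquad M_i=A-F_i,\qquad N_i=-F_i .$$
This is (5) with defect $\theta=2fa\kappa$. At $f=f_0:=(1-a)/(2m)$, the sum of the $2m$ defects is $2a/(1+a)$. This tends to $2/(1+\gamma)<1$ as $a\downarrow1/\gamma$. We can therefore fix $a$ and $f>f_0$ so that all $\theta<1$ and
$$2m\theta<\frac{2}{1+\gamma}+\varepsilon .$$

Write $A=D-B$, where $D$ is the diagonal of $A$. For $t>0$ choose
$$P_i=D-F_i,\quad Q_i=B,\qquad R_i=M_i+tI,\quad S_i=tI .$$
Both inner splittings are H-compatible. As $t\to\infty$, we have $R_i^{-1}S_i\to I$ and $R_i^{-1}N_i\to0$. So the iteration matrix for one inner iteration tends to
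$$H_\infty=\sum_iE_i(D-F_i)^{-1}(B-F_i).$$

*Step 3: divergence.* Let $W$ be diagonal, with entries $+1$ on $\{1\}\cup L_2$ and $-1$ on $\{2\}\cup L_1$. Then $WBW=-B$ and $WF_iW=F_i$. Hence $WH_\infty W=-X$, where
$$X=\sum_iE_i(D-F_i)^{-1}(B+F_i)\ge D^{-1}B .$$
In particular, $X$ is nonnegative and irreducible.

Let $u$ equal $1$ at the centres and $1+2f_0/\beta$ at the leaves. The vector $w=(D-F_i)^{-1}(B+F_i)u$ satisfies $Dw=Bu+F_i(w+u)$. At either centre $k$,
$$w_k=\frac{a+m\beta+2mf_0}{1+m\beta}=1 .$$
At leaf $i$ we then have $w_i=1+2f/\beta>u_i$. Therefore $Xu\ge u$ and $Xu\ne u$, which gives $\rho(X)>1$. By continuity, $\rho(H)>1$ for a sufficiently large finite $t$.

*Step 4: exact inner splittings.* By (6) and Theorem 3(2), the growth factor is now at most $\gamma\theta/(2-\theta)$. This expression increases with $\theta$. At $\theta=1/(m(1+\gamma))$ it equals
$$\frac{\gamma}{2m\gamma+2m-1}<\frac1{2m}.$$
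Since $\theta<1/(m(1+\gamma))+\varepsilon/(2m)$, the strict inequality persists for small $\varepsilon$. ∎

By Corollary 1, the same examples show that the constant in (10) is best possible for every $\alpha\ge2$ and every value $\gamma_\alpha>1$. We do not claim that (11) is the exact threshold for each individual matrix.

## V. RELAXATION ITERATION METHODS

The first relaxed method of [1] damps the outer step.

**Algorithm 2 (RPATS I).** Fix $0<\omega<1$ and proceed as in Algorithm 1, but put
$$x_k=\omega\sum_lE_ly_{l,s(l,k)}+(1-\omega)x_{k-1}.$$

Its error matrices are $(1-\omega)I+\omega H(k)$. Under the hypotheses of Theorem 5, including (11), we have $\sup_k\|H(k)\|_v<1$ for a suitable $v>0$. So RPATS I converges as well. However, no amount of damping makes the H-splitting hypothesis sufficient for irreducible M-matrices.

**Theorem 7.** Let $A$ be an irreducible M-matrix of order $n\ge2$, and let $0<\omega<1$. The supremum of the growth factors of admissible RPATS I methods with two processors is
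$$1+\omega\big(\gamma_2(A)-1\big)>1 .$$

*Proof.* The upper bound follows from (4). Since $\gamma_2>1$, the cycle used in the proof of Theorem 3 has length two. Its diagonal block in $H$ is
$$\begin{pmatrix}0&-rc_{ij}\\-rc_{ji}&0\end{pmatrix},$$
which has the eigenvalue $r\gamma_2$. So $(1-\omega)I+\omega H$ has the eigenvalue $1-\omega+\omega r\gamma_2$. Letting $r\uparrow1$ gives the lower bound. ∎
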